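\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Near}{\mathcal{N}}
\DeclareMathOperator{\sign}{sgn}

\begin{document}
\begin{frontmatter}
\title{Minimax-Regret Escape from a Convex Region for a Dubins Car with Nearest-Point Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Molloy and Shames showed that a Dubins car leaves a disc in minimum time by turning towards the nearest boundary point. We determine exactly how much of this optimality survives in other regions. In any convex region of any dimension $N\ge2$, every solution of the same feedback law escapes within $\kappa/\omega$ of the minimum time, where $\omega$ is the maximum turn rate and $\kappa\approx2.2024$ has a closed form. We prove a matching lower bound: no deterministic controller that senses only the nearest boundary points can guarantee a smaller constant, even with unlimited memory. The law therefore has minimax regret over convex polyhedra. It is also minimax for each initial range and bearing separately, provided the range is at least three turning radii. Without convexity, the minimax regret is exactly $2\pi/\omega$.
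\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A vehicle that has strayed into a forbidden region should leave it quickly, and it may have to do so without a map. What it can often measure is the position of the nearest point of the boundary. This measurement is all that an agile vehicle needs. A vehicle with a bounded turn rate, however, may reach a farther part of the boundary sooner than the nearest part, and it may have turned the wrong way before finding this out. In this paper, we ask how much time must be lost in this way, and which controller loses the least.

The standard model of such a vehicle originates with \cite{Dubins1957}. For a circular region, \cite{Molloy2022} proved that a Dubins car loses nothing by turning at its maximum rate towards the outward radial direction, which is the direction of the nearest boundary point. They left non-circular regions for future work. \cite{Weintraub2025} subsequently treated convex polygons by computing the minimum-time path to each edge and selecting the best one. Their solution is exact, but it requires the whole polygon and the position of the car in it. Other recent extensions are games in which a circular or conic region of known geometry is moved by an opponent \citep{Braun2024,Ruiz2026}.

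Escape with incomplete information has mainly been studied for agile vehicles. In Bellman's lost-in-a-forest problem the shape is known but the starting pose is not \citep{Finch2004}. \cite{Langetepe2016} obtained almost matching competitive bounds when the shape is also unknown. Neither setting has a curvature constraint or a distance sensor. \cite{Kim2011} determined the worst-case additive cost of bounded curvature between two known configurations, which is a cost of the dynamics rather than of missing information. We are not aware of an earlier regret bound, upper or lower, for the escape of a Dubins car from an unknown region.

Our main contribution is an exact lower bound for all deterministic controllers with nearest-point sensing, together with a proof that the law of \cite{Molloy2022} attains it. In convex regions the unavoidable loss is $\kappa/\omega$, where $\omega$ is the maximum turn rate and
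\begin{equation}
\label{eq:kappa}
\begin{aligned}
\kappa&\triangleq2\arccos\sigma+\arccos\frac{7\sigma-3}{2}\approx2.2024,\\
\sigma&\triangleq\frac{\sqrt{249}-5}{16}.
\end{aligned}
\end{equation}
The constant is the same in every dimension, and it is forced by a wedge of opening $\beta_*\triangleq2\arcsin\sigma\approx84.7^\circ$. Memory, range measurements and exploratory maneuvers thus cannot improve on the worst case of a memoryless law that uses only a bearing. As is usual in online navigation \citep{Papadimitriou1991}, the lower bound places a wall where the controller has not looked. The exact constant comes from the choice of this wall and from reflecting the controller's own path onto it.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:solution} proves the matching bounds. Section~\ref{sec:geo} describes their geometry and treats nearly circular and nonconvex regions. Section~\ref{sec:examples} gives closed-form examples, and Section~\ref{sec:conclusion} lists what remains open.

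\section{Problem Formulation}
\label{sec:problem}

Let $N\ge2$. A \emph{path} consists of a position $x(t)\in\R^N$ and a Lipschitz unit heading vector $e(t)$ with
\[
\dot x=ve,\qquad\|\dot e\|\le\omega .
\]
For $N=2$ this is the Dubins car. We measure time in units of $1/\omega$ and length in turning radii $v/\omega$. Hence $v=\omega=1$ wherever these symbols are not displayed. The angle $\angle(e(t),n)\in[0,\pi]$ to a fixed unit vector $n$ is then a $1$-Lipschitz function of time.

A \emph{region} is a nonempty open set $\Omega\subsetneq\R^N$, and a \emph{convex polyhedron} is a region that is a finite intersection of open half-spaces. For a path starting from $(x_0,e_0)$ with $x_0\in\Omega$, the \emph{escape time} $T$ is the first time at which $x(t)\notin\Omega$. Its infimum over all paths from $(x_0,e_0)$ is $T^*$, and the \emph{regret} of the path is $T-T^*$.

The \emph{reading} at $x\in\Omega$ consists of the range and the directions of the nearest boundary points,
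\begin{align*}
d(x)&\triangleq\operatorname{dist}(x,\R^N\setminus\Omega),\\
\Near(x)&\triangleq\{\nu:\|\nu\|=1,\ x+d(x)\nu\notin\Omega\}.
\end{align*}
Along a path, we write
\[
D(t)\triangleq d(x(t)),\qquad\alpha(t)\triangleq\min_{\nu\in\Near(x(t))}\angle(e(t),\nu)
\]
for the \emph{range} and the \emph{bearing}. Their initial values are $d_0$ and $\alpha_0$.

A (deterministic) \emph{controller} assigns a path to each region under consideration and each initial state, subject to one condition. Suppose that it follows $x(\cdot)$ in $\Omega$, that $\hat t<T$, and that $\Omega'$ gives the same reading as $\Omega$ at $x(t)$ for all $t\le\hat t$. Then, from the same initial state, it also follows $x(\cdot)$ on $[0,\hat t\,]$ in $\Omega'$. A controller may thus use its exact state, the parameters $v$ and $\omega$, and all past readings. Our problem is to find the \emph{minimax regret}
\begin{equation}
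\label{eq:problem}
\inf_{\text{controllers}}\ \sup_{\Omega,\,x_0,\,e_0}\ (T-T^*)
\end{equation}
over a given class of regions.

The candidate solution is the \emph{nearest-point law}. A path is a \emph{solution} of this law if, for almost every $t<T$, there is $\nu\in\Near(x(t))$ such that
\begin{equation}
\label{eq:law}
\begin{cases}
\dot e=\dfrac{\nu-(\nu\cdot e)e}{\|\nu-(\nu\cdot e)e\|}&\text{if }\nu\ne\pm e,\\[2mm]
\dot e=0&\text{if }\nu=e,\\
\|\dot e\|=1&\text{if }\nu=-e.
\end{cases}
\end{equation}
In a disc, with heading angle $\theta$ and azimuth $\phi$, this is the law $u=\sign(\theta-\phi)$ of \cite{Molloy2022}, with either turn allowed when $\theta-\phi=\pi$.

\section{Minimax Regret Solution}
\label{sec:solution}

We first reduce the analysis of \eqref{eq:law} to regions with two walls. We then construct such a region against an arbitrary controller, and finally combine the two bounds.

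\subsection{Structure of Closed-Loop Paths via Half-Spaces}

Let $f(c)\triangleq\arcsin c$ for $-1\le c\le0$ and $f(c)\triangleq c$ for $c\ge0$. This function is concave, with slope at least $1$. For $\ell\ge0$ and $\beta\in[0,\pi]$, define
\[
\tau(\ell,\beta)\triangleq\beta+f(\ell-\sin\beta),\qquad g(\beta)\triangleq\beta-\sin\beta .
\]
Then $\tau$ is continuous, it is concave in $\ell$, and
\begin{equation}
\label{eq:far}
\tau(\ell,\beta)\le\ell+g(\beta),\ \text{ with equality if }\ell\ge\sin\beta .
\end{equation}
If $b$ is a $1$-Lipschitz angle and $\dot L=-\cos b$, then almost everywhere
\begin{equation}
\label{eq:waste}
\frac{d}{dt}\bigl(t+L\pm g(b)\bigr)=(1-\cos b)(1\pm\dot b)\ge0 .
\end{equation}

The first lemma identifies $\tau$ as the minimum time to reach a hyperplane. For planar polygons, part c) is the approach of \cite{Weintraub2025}. We write $y_+\triangleq\max\{y,0\}$.

\begin{lem}
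\label{lem:half}
The function $\tau$ is nonnegative and nondecreasing in both arguments. Let $\ell>0$ and let $b$ be measurable with values in $[0,\pi]$.
\begin{enumerate}[a)]
\item If $b$ is $1$-Lipschitz, $b(0)=\beta$ and $\int_0^T\cos b\ge\ell$, then $T\ge\tau(\ell,\beta)$.
\item If $b(t)\le(\beta-t)_+$ and $\int_0^t\cos b<\ell$ for all $t<T$, then $T\le\tau(\ell,\beta)$.
\item If $\Omega$ is convex, then $T^*=\inf\tau(\ell,\angle(e_0,n))$, taken over the half-spaces $\{z:n\cdot(z-x_0)<\ell\}\supset\Omega$ with $\|n\|=1$.
\end{enumerate}
\end{lem}
\begin{pf}
The function $h(t,\beta)=\int_0^t\cos((\beta-s)_+)\,ds$ is convex in $t$, vanishes at $t=0$, and is nonincreasing in $\beta$. It equals $\sin\beta-\sin(\beta-t)$ for $t\le\beta$, and $\sin\beta+t-\beta$ afterwards. Hence, for $\ell>0$, we have $h(t,\beta)\ge\ell$ if and only if $t\ge\tau(\ell,\beta)$. This gives the first assertion (at $\ell=0$ by continuity) and b). It also gives a), since there $b(t)\ge(\beta-t)_+$.

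Turning towards $n$ at unit rate and then moving straight realizes $b(t)=(\beta-t)_+$. Thus $\tau$ is the minimum time to leave a half-space. An open convex set is the intersection of the open half-spaces that contain it, which gives c).
\hspace*{\fill}\qed
\end{pf}

The nearest point moves with the car and may jump. In a convex region, this can only reduce the bearing.

\begin{lem}
\label{lem:descent}
Along any solution of \eqref{eq:law} in a convex region, $D$ has right derivative $-\cos\alpha$, the bearing $\alpha$ is right-continuous, and for $0\le s\le t<T$,
\begin{align}
\alpha(t)&\le\bigl(\alpha(s)-(t-s)\bigr)_+,\label{eq:descent}\\
T&\le t+\tau(D(t),\alpha(t)).\label{eq:togo}
\end{align}
On convex polyhedra, there is a controller whose paths are solutions of \eqref{eq:law} consisting of finitely many arcs and segments.
\end{lem}
\begin{pf}
On $\Omega$, the function $d$ is the minimum of the affine distances to the supporting hyperplanes. The minimizing hyperplanes at $x$ are those through $x+d(x)\nu$ with normal $\nu\in\Near(x)$. Along the path, each affine distance has a $1$-Lipschitz derivative, so $D(t)-t^2/2$ is concave. The right derivative of such a minimum is the least derivative among the minimizers \citep{Danskin1966}, namely $-\cos\alpha$. Hence $t+\cos\alpha(t)$ is nondecreasing and right-continuous.

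At almost every $t$, both $\cos\alpha$ and $e$ are differentiable and \eqref{eq:law} holds for some $\nu$. The distance to the corresponding hyperplane touches $D$ from above at $t$. Comparing first and second derivatives gives $\angle(e,\nu)=\alpha$ and
\[
\tfrac{d}{dt}\cos\alpha\ge\nu\cdot\dot e=\sin\alpha .
\]
The increment of a nondecreasing function is at least the integral of its derivative. Applying this to $t+\cos\alpha$ shows that $\alpha$ is nonincreasing. Moreover, $\dot\alpha\le-1$ almost everywhere on $\{0<\alpha<\pi\}$. If $\alpha=\pi$ on an interval, then $\dot D=1$ there, so the motion is straight, contrary to \eqref{eq:law}. Integrating $\dot\alpha$ now gives \eqref{eq:descent}, and Lemma~\ref{lem:half}b) gives \eqref{eq:togo}.

In a polyhedron, select a nearest facet whose normal makes the least angle with $e$. Turn towards that normal and then move straight, breaking all ties by fixed rules. An equally near facet whose angle is at least as large never becomes nearer during this motion, because its angle cannot fall below that of the selected facet. The selected facet therefore remains nearest until $\Near$ contains a direction of strictly smaller angle. At that time, which is known from the reading, select again. The same comparison of angles shows that an abandoned facet is strictly farther than the selected one at all later times. Each facet is thus selected at most once.
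\hspace*{\fill}\qed
\end{pf}

For $0\le\beta\le a\le\pi$, put $m=(a+\beta)/2$, $\delta=(a-\beta)/2$ and
\begin{align*}
\Delta(a,\beta)&\triangleq2\sin m-\sin a-\sin\beta\\
&=4\sin m\,\sin^2(\delta/2).
\end{align*}
The next lemma compares a solution with an arbitrary competing wall.

\begin{lem}
\label{lem:wedge}
Consider a solution of \eqref{eq:law} in a convex region $\Omega\subset\{z:n\cdot(z-x_0)<\ell\}$, where $\|n\|=1$ and $\beta=\angle(e_0,n)<\alpha_0$. Then there is $a\in[\beta,\alpha_0]$ such that $\bar d\triangleq\ell-\Delta(a,\beta)$ satisfies $\bar d\ge d_0$ and $T\le\tau(\bar d,a)$.
\end{lem}
\begin{pf}
Let $\delta=\sup\{t\in[0,T):\alpha(t)>\beta+t\}$, and put $m=\beta+\delta$ and $a=\beta+2\delta$. For $t<t'<\delta$, inequality \eqref{eq:descent} gives
\[
\alpha(t)\ge\alpha(t')+t'-t>\beta+2t'-t .
\]
Hence $\alpha(t)\ge a-t$ on $[0,\delta)$, and in particular $a\le\alpha_0$. Also $\angle(e(t),n)\le\beta+t$, and $D$ is at most the distance to the competing wall. Integrating these two bounds on the angles, with $D(T)=0$ if $\delta=T$, yields
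\[
d_0+\sin m-\sin a\le D(\delta)\le\ell+\sin\beta-\sin m .
\]
This shows that $\bar d\ge d_0$. If $\delta<T$, then $\alpha(\delta)\le m$ by right-continuity, and \eqref{eq:togo} gives
\[
T\le\delta+\tau(\ell+\sin\beta-\sin m,\,m)=\tau(\bar d,a).
\]
If $\delta=T$, the same inequality holds because $\tau\ge0$.
\hspace*{\fill}\qed
\end{pf}

The upper bound is now a maximization in three variables.

\begin{lem}
\label{lem:constant}
For $\bar d\ge0$ and $0\le\beta\le a\le\pi$, let
\[
\Lambda\triangleq\tau(\bar d,a)-\tau(\bar d+\Delta(a,\beta),\beta).
\]
Then $\Lambda\le\kappa$, with equality at $(\bar d,a,\beta)=(0,\pi,\beta_*)$. If $\bar d\ge1$, then $\Lambda\le K(a)$, where $K$ is the nondecreasing function
\begin{equation}
\label{eq:K}
K(a)\triangleq\max_{0\le\beta\le a}\ 2g\Bigl(\frac{a+\beta}{2}\Bigr)-2g(\beta).
\end{equation}
\end{lem}
\begin{pf}
With $c=\bar d-\sin a$ and $k=2\sin\beta-2\sin m$, we have
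\[
\Lambda=a-\beta+f(c)-f(c-k).
\]
If $\bar d\ge1$, both arguments of $f$ are nonnegative, so $\Lambda=a-\beta+k=2g(m)-2g(\beta)\le K(a)$.

We next show that, for every $\bar d\ge0$,
\[
\Lambda\le F(\beta)\triangleq\pi-\tau(\Delta(\pi,\beta),\beta).
\]
Note that $F(\beta)$ is the value of $\Lambda$ at $(0,\pi,\beta)$. If $k\le0$, then $f'\ge1$ and \eqref{eq:far} give
\begin{align*}
\Lambda&\le2g(m)-2g(\beta)\le2g\bigl(\tfrac{\pi+\beta}{2}\bigr)-2g(\beta)\\
&=\pi-\Delta(\pi,\beta)-g(\beta)\le F(\beta).
\end{align*}
If $k>0$, then $m>\pi/2$ and $\delta>0$. By concavity of $f$, the value $\Lambda$ is largest at $\bar d=0$, where it equals
\[
\Phi(a)=2a-\pi-\beta-f(\Delta(a,\beta)-\sin\beta).
\]
As $a$ increases to $\pi$, we keep $m>\pi/2$ and $\Delta>0$. Therefore
\[
\partial_a\Delta=\cos m-\cos a=2\sin(m+\delta/2)\sin(\delta/2)
\]
lies between $0$ and $\min\{1,\sqrt\Delta\}$. Where $\Delta\ge\sin\beta$, the slope of $f$ in $\Phi$ is $1$. Elsewhere it is at most $1/\sqrt\Delta$, because
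\[
1-(\sin\beta-\Delta)^2\ge1-(\sin\beta-\Delta)\ge\Delta .
\]
Hence $\Phi'\ge1$, and $\Lambda\le\Phi(\pi)=F(\beta)$.

It remains to maximize $F$. Put $a=\pi$ and $y=\sin(\beta/2)$. Then $F=\pi-\beta-f(-k)$, where
\[
k=2(2y-1)\sqrt{1-y^2},\qquad k'\triangleq\frac{dk}{d\beta}=2+y-4y^2 .
\]
For $y\le1/2$ we have $F'=k'-1>0$. For $1/2<y<1$ we have $F'=k'/\sqrt{1-k^2}-1$, and expansion gives
\[
(k')^2-(1-k^2)=(y-1)(8y^2+5y-7).
\]
The positive root of the quadratic is $\sigma$, and $k'>0$ for $y\le\sigma$. Thus $F$ increases up to $\beta_*$ and decreases afterwards. At $\beta_*$ we have $\sqrt{1-k^2}=k'=(7\sigma-3)/2$, so $F(\beta_*)=\kappa$.
\hspace*{\fill}\qed
\end{pf}

\subsection{Lower Bounds via a Hidden Wall}
\label{sec:lower}

Fix any controller. Run it from $x_0=0$ in the half-space $H=\{z:\nu\cdot z<d_0\}$, with $\angle(e_0,\nu)=\alpha_0$. Throughout this subsection, $x$, $e$ and $T\in(0,\infty]$ refer to this run, so that
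\[
D(t)=d_0-\nu\cdot x(t),\qquad\alpha(t)=\angle(e(t),\nu).
\]
Let $B$ be the open ball of radius $d_0+6$ about the origin. When $T<\infty$, define for each unit vector $n\ne\nu$
\begin{equation}
\label{eq:ell}
\ell\triangleq\max_{0\le t\le T}\bigl(n\cdot x(t)+D(t)\bigr),\qquad\beta\triangleq\angle(e_0,n),
\end{equation}
together with the two losses
\[
E_\nu\triangleq T-\tau(d_0,\alpha_0),\qquad E_n\triangleq T-\tau(\ell,\beta).
\]

\begin{lem}
\label{lem:hidden}
\begin{enumerate}[a)]
\item If $T>d_0+11/2$, the controller has regret greater than $\kappa$ in every region with $H\cap B\subset\Omega\subset H$.
\item If $T\le d_0+11/2$, then for each $n\ne\nu$ and $\varepsilon>0$ there is $\ell'>\ell$ with the following property. Let $W=H\cap\{z:n\cdot z<\ell'\}$. In every region with $W\cap B\subset\Omega\subset W$, the controller has regret at least $\max\{E_\nu,E_n\}-\varepsilon$.
\end{enumerate}
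\end{lem}
\begin{pf}
Let $B_t$ be the closed ball of radius $D(t)$ about $x(t)$. Any region $\Omega\subset H$ that contains $B_t\cap H$ gives the same reading as $H$ at $x(t)$. The ball $B_t$ lies within distance $t+D(t)$ of the origin. The function $t+D(t)$ is continuous and nondecreasing, starts at $d_0$, and tends to $T$ as $t\to T$.

In case a), choose $\hat t<T$ with $\hat t+D(\hat t)=d_0+11/2$. The readings, and hence the paths, agree up to $\hat t$. Escape from $\Omega$ then takes at least $\hat t+D(\hat t)$, whereas $T^*\le d_0+\pi$. The regret is at least $11/2-\pi>\kappa$.

In case b), every $B_t$ lies in $B\cap\{z:n\cdot z\le\ell\}$. The path is therefore unchanged and escapes at time $T$. Since $T^*\le\min\{\tau(d_0,\alpha_0),\tau(\ell',\beta)\}$, it suffices to take $\ell'$ close to $\ell$.
\hspace*{\fill}\qed
\end{pf}

From now on, assume that $T<\infty$. We need a direction $n$ for which one of the two losses is large. Write
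\[
L(t)\triangleq\ell-n\cdot x(t)\ge D(t),\qquad b(t)\triangleq\angle(e(t),n).
\]
Let $t_*$ attain the maximum in \eqref{eq:ell}, so that $L(t_*)=D(t_*)$. Define $(\tilde L,\tilde b)$ to be $(L,b)$ on $[0,t_*]$ and $(D,\alpha)$ on $(t_*,T]$.

\begin{lem}
\label{lem:reflect}
For all $t<T$,
\begin{equation}
\label{eq:direct}
T\ge t+\tau(D(t),\alpha(t)).
\end{equation}
Suppose that $\beta<\alpha_0$. Then $t_*>0$, and $b(t_*)=\alpha(t_*)$ if $t_*<T$. Moreover, $\tilde b$ is $1$-Lipschitz, and for all $t<T$,
\begin{equation}
\label{eq:reflect}
T\ge t+\tau(\tilde L(t),\tilde b(t)).
\end{equation}
\end{lem}
\begin{pf}
Inequality \eqref{eq:direct} is Lemma~\ref{lem:half}a). The function maximized in \eqref{eq:ell} has the continuous derivative $\cos b-\cos\alpha$. This derivative is positive at $t=0$ and vanishes at an interior maximum, which proves the assertions on $t_*$ and $\tilde b$. The function $\tilde L$ is continuous, has derivative $-\cos\tilde b$, is positive before $T$, and vanishes at $T$. Lemma~\ref{lem:half}a) then gives \eqref{eq:reflect}.
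\hspace*{\fill}\qed
\end{pf}

We choose the wall as follows. Given $\beta\in[0,\alpha_0)$, put $m=(\alpha_0+\beta)/2$ and $\delta=(\alpha_0-\beta)/2$. Let $t_1$ be the first time before $T$ at which $\angle(e(t),e_0)=\delta$, with $t_1=\infty$ if there is none. If $t_1<\infty$, take $n$ on the great circle through $e(t_1)$ and $e_0$, at angle $\beta$ from $e_0$ and on the side opposite to $e(t_1)$. Then
\begin{equation}
\label{eq:choice}
b(t_1)=m,\qquad\alpha(t)\ge m\ \text{ for }t\le t_1 .
\end{equation}
If $t_1=\infty$, take any $n$ at angle $\beta$ from $e_0$. In that case $\alpha\ge m$ throughout.

\begin{lem}
\label{lem:farlower}
If $d_0\ge3$, then $\max\{E_\nu,E_n\}\ge K(\alpha_0)$ for some $n\neq\nu$.
\end{lem}
\begin{pf}
Since $E_\nu\ge0=K(0)$, we may assume that $\alpha_0>0$. Use a maximizer $\beta<\alpha_0$ in \eqref{eq:K} to choose $n$. Let $t_0<T$ be the first time at which $D=1$.

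Suppose that $t_1\le t_0$. Then $\tilde L(t_1)\ge1$, and \eqref{eq:choice} gives $\tilde b(t_1)\ge m$ on whichever side of $t_*$ the time $t_1$ falls. By \eqref{eq:waste} with the minus sign,
\[
t_1+\tilde L(t_1)\ge\ell+g(m)-g(\beta).
\]
By \eqref{eq:reflect} and \eqref{eq:far}, $T\ge\ell+2g(m)-g(\beta)$. Hence $E_n\ge2g(m)-2g(\beta)=K(\alpha_0)$.

Suppose instead that $t_1>t_0$. On $[0,t_0]$ we have $\alpha\ge m$, while $D$ falls by at least $2$. Hence $m<\pi/2$ and $t_0\ge2/\cos m$. Since $m\cos m\le m(\pi/2-m)<2/3$, it follows that $t_0\ge3m\ge3\delta$. Now \eqref{eq:direct}, \eqref{eq:far} and \eqref{eq:waste} give
\begin{align*}
E_\nu&\ge\int_0^{t_0}(1-\cos\alpha)(1+\dot\alpha)\,dt\\
&\ge(1-\cos m)(t_0-\delta)\ge2\delta(1-\cos m).
\end{align*}
The last expression is at least $2g(m)-2g(\beta)=K(\alpha_0)$.
\hspace*{\fill}\qed
\end{pf}

Lemma~\ref{lem:farlower} forces a regret of $K(\pi)\approx2.1829$. To reach $\kappa$, we must start close to the boundary. There the controller might hope to profit from a detour that pushes the hidden wall outwards. The next lemma rules this out.

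\begin{lem}
\label{lem:nearlower}
If $\alpha_0=\pi$, then $\max\{E_\nu,E_n\}\ge\kappa-d_0/4$ for some $n$ with $\angle(e_0,n)=\beta_*$.
\end{lem}
\begin{pf}
Choose $n$ as above with $\beta=\beta_*$. Then $m=\pi/2+\beta/2$, $\delta=\pi-m$, and $\cos\delta=\sigma$. Write $\Delta=\Delta(\pi,\beta)$ and $k=\sin\beta-\Delta\approx0.5135$. We use the numerical bounds
\begin{gather*}
0.673<\sigma<0.674,\qquad0.739<\beta/2<0.740,\\
\sin m>0.738,\qquad\eta\triangleq\arcsin k-k<0.03,\\
\lambda\triangleq(1-k^2)^{-1/2}-1<1/4 .
\end{gather*}

\emph{Step 1: reduction.}
The function $S(y)=y+g(\beta)-\tau(y,\beta)$ is nonnegative and convex, with $S(\Delta)=\eta$ and $S'(\Delta)=-\lambda$. Put
\[
Q=T-\ell-2g(m)+g(\beta),\qquad G=\ell-d_0-\Delta .
\]
We have $\pi-\Delta=2g(m)-g(\beta)$, and $\kappa=\pi-\tau(\Delta,\beta)$ by Lemma~\ref{lem:constant}. Therefore
\begin{equation}
\label{eq:En}
\begin{aligned}
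E_n&=\kappa-\eta+Q+S(\ell)\\
&\ge\kappa+Q-\min\{\eta,\lambda(G+d_0)\}.
\end{aligned}
\end{equation}
We are done if $Q\ge\eta$, so assume that $Q<\eta$. We shall show that $Q\ge0$, and that either $G\le4Q$ or $E_\nu>\kappa$. By \eqref{eq:En}, this proves the lemma.

Let $r(t)=\angle(e(t),e_0)=\pi-\alpha(t)$. While $r\le\delta<\pi/2$ the range increases, so $t_1<T$. Moreover,
\begin{equation}
\label{eq:Dt1}
L(t_1)\ge D(t_1)\ge d_0+\int_0^{t_1}\dot r\cos r\,dt=d_0+\sin m .
\end{equation}
For $t<t_1$ we have $b\le\beta+r<m<\alpha$. Thus $L-D$ is strictly decreasing there, and $t_*\ge t_1$. Split $Q=Q_1+Q_2$ and $G=G_1+G_2$, where
\begin{align*}
Q_1&=\int_0^{t_1}(1-\cos b)(1-\dot b)\,dt,\\
Q_2&=T-t_1-L(t_1)-g(m),\\
G_1&=\int_0^{t_1}(\cos b-\cos\alpha)\,dt-\Delta,\\
G_2&=\int_{t_1}^{t_*}(\cos b-\cos\alpha)\,dt .
\end{align*}
The splitting of $Q$ and the inequality $Q_1\ge0$ follow from \eqref{eq:waste}. Also $Q_2\ge0$, by \eqref{eq:reflect}, \eqref{eq:Dt1} and \eqref{eq:far}. In particular, $Q_1,Q_2<\eta$.

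\emph{Step 2: the interval $[0,t_1]$.}
The functions $1-\dot b$ and $1-\dot r$ are nonnegative, and each has integral $t_1-\delta$ over $[0,t_1]$. Since $\Delta=\sin m-\sin\beta+\sin\delta$,
\[
G_1=\int_0^{t_1}\bigl[(1-\dot b)\cos b+(1-\dot r)\cos r\bigr]dt\le2(t_1-\delta).
\]
If $b$ first reached $\pi/3$ at a time $t\le t_1$, we would have $Q_1\ge(t+\beta-\pi/3)/2>0.2>\eta$. Thus $1-\cos b\ge1/2$ on $[0,t_1]$. It follows that $Q_1\ge(t_1-\delta)/2$, and so $G_1\le4Q_1$.

\emph{Step 3: the interval $[t_1,t_*]$.}
Let $t_2$ be the largest time in $[t_1,t_*]$ such that $b\ge\pi/2$ on $[t_1,t_2]$, and put $\xi=t_2-t_1$. On this interval, $L-\sin b$ has derivative $-(1+\dot b)\cos b\ge0$. By \eqref{eq:Dt1}, $L(t_2)>\sin b(t_2)$. In particular $\tilde L(t_2)>0$, so $t_2<T$. Now \eqref{eq:reflect}, \eqref{eq:far} and \eqref{eq:waste} give
\begin{equation}
\label{eq:Q2}
Q_2\ge\int_{t_1}^{t_2}(1-\cos b)(1+\dot b)\,dt\ge\xi+b(t_2)-m .
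\end{equation}
In their common plane, the vectors $e_0$, $n$ and $e(t_1)$ have coordinates $(1,0)$, $(\cos\beta,-\sin\beta)$ and $(\sin(\beta/2),\cos(\beta/2))$. Hence $-\nu=e_0=n+2\sigma e(t_1)$. With $\psi=\angle(e(t_2),e(t_1))\le\xi$, we obtain
\begin{equation}
\label{eq:linear}
-\cos\alpha(t_2)=\cos b(t_2)+2\sigma\cos\psi .
\end{equation}

Suppose that $t_2=t_*$. Then $\alpha(t_2)=b(t_2)$ by Lemma~\ref{lem:reflect}, and \eqref{eq:linear} gives $b(t_2)=\arccos(-\sigma\cos\psi)$. This function of $\psi$ is $\sigma$-Lipschitz and equals $m$ at $\psi=0$. By \eqref{eq:Q2}, $Q_2\ge(1-\sigma)\xi\ge\xi/4$. Since $\cos b\le0$ on $[t_1,t_*]$, we also have $G_2\le\xi$. Therefore $G\le4Q$.

Suppose instead that $t_2<t_*$. Then $b(t_2)=\pi/2$. The Lipschitz bound on $b$ and \eqref{eq:Q2} give $\beta/2\le\xi<0.77$. By \eqref{eq:linear},
\[
\cos r(t_2)\ge2\sigma\cos0.77>0.966>\cos0.27 .
\]
Hence $r(t)\le0.27+t_2-t$ on $[t_1,t_2]$, and \eqref{eq:Dt1} yields
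\[
D(t_2)\ge d_0+\sin m+\sin(0.27+\xi)-\sin0.27>d_0+1.3 .
\]
Also $t_2\ge\delta+\beta/2=\pi/2$ and $g(\alpha(t_2))\ge\pi-2r(t_2)>\pi-0.54$. Since $\tau(d_0,\pi)=d_0+\pi$, applying \eqref{eq:direct} and \eqref{eq:far} at $t_2$ gives
\[
E_\nu>\pi/2+1.3-0.54>2.3>\kappa .
\]
\hspace*{\fill}\qed
\end{pf}

\subsection{Main Result}

We now restore the units. A \emph{wedge of opening $\beta$} is the intersection of two open half-spaces whose outward normals make the angle $\pi-\beta$.

\begin{thm}
\label{thm:main}
Let $N\ge2$, and let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}[a)]
\item In every convex region, every solution of the nearest-point law satisfies $T\le T^*+\kappa/\omega$.
\item For every deterministic controller and every $\varepsilon>0$, there are a wedge of opening $\beta_*$ and an initial state for which $T\ge T^*+\kappa/\omega-\varepsilon$. The wedge may be truncated to a bounded polyhedron.
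\end{enumerate}
Hence the minimax regret \eqref{eq:problem} over convex polyhedra is $\kappa/\omega$, and the nearest-point law attains it.
\end{thm}
\begin{pf}
For a), take any half-space containing $\Omega$, at distance $\ell\ge d_0$ and angle $\beta$. If $\beta\ge\alpha_0$, then \eqref{eq:togo} gives $T\le\tau(d_0,\alpha_0)\le\tau(\ell,\beta)$. Otherwise, Lemmas~\ref{lem:wedge} and~\ref{lem:constant} give $T\le\tau(\ell,\beta)+\kappa$. Now take the infimum, using Lemma~\ref{lem:half}c).

For b), run the controller in $H$ with $\alpha_0=\pi$ and $d_0$ small. In case a) of Lemma~\ref{lem:hidden}, add a second wall beyond $B$ to form a wedge of opening $\beta_*$. In case b), use the direction $n$ of Lemma~\ref{lem:nearlower}, for which $\angle(n,\nu)=\pi-\beta_*$. In both cases, Lemma~\ref{lem:hidden} allows us to intersect the wedge with a cube containing $B$.

The last assertion follows by applying a) to the controller of Lemma~\ref{lem:descent}.
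\hspace*{\fill}\qed
\end{pf}

A law could be minimax and still be improvable from most starting states. Away from the boundary, this does not happen.

\begin{thm}
\label{thm:far}
Let $N\ge2$, and fix $d_0\ge3v/\omega$ and $\alpha_0\in[0,\pi]$. Over convex polyhedra and initial states with this range and bearing, the minimax regret is $K(\alpha_0)/\omega$, with $K$ given by \eqref{eq:K}. In any convex region, every solution of the nearest-point law with this initial range and bearing has regret at most $K(\alpha_0)/\omega$.
\end{thm}
\begin{pf}
In the proof of Theorem~\ref{thm:main}a), Lemma~\ref{lem:wedge} now gives $\bar d\ge1$ and $a\le\alpha_0$. Lemma~\ref{lem:constant} therefore lets us replace $\kappa$ by $K(\alpha_0)$. The lower bound follows from Lemmas~\ref{lem:hidden} and~\ref{lem:farlower}. Here we use $K(\alpha_0)\le\kappa$, which holds because $K(\alpha_0)$ is a value of $\Lambda$.
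\hspace*{\fill}\qed
\end{pf}

\begin{rem}
All wedges of opening $\beta_*$ are congruent. Knowing the shape of the region, but not its placement, therefore does not defeat Theorem~\ref{thm:main}b). Indeed, a controller designed only for these wedges still has a run in $H$, obtained by moving the second wall to infinity.
\end{rem}

\begin{rem}
We have proved that the discontinuous law \eqref{eq:law} has solutions only in polyhedra, which is why the minimax statements are made for that class. In any convex region, limits of polyhedral solutions exist and obey the bound of Theorem~\ref{thm:main}a). To see this, let $\Omega_j$ be the intersection of the first $j$ members of a dense sequence of half-spaces containing $\Omega$. The minimum times $T_j^*$ tend to $T^*$ by Lemma~\ref{lem:half}c), and a solution in $\Omega_j$ leaves $\Omega$ by time $T_j^*+\kappa$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a path, and this path leaves $\Omega$ by time $T^*+\kappa$.
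\end{rem}

\section{Geometric Interpretation}
\label{sec:geo}

Each reading certifies that the open ball of radius $D(t)$ about the car lies in $\Omega$. The wall \eqref{eq:ell} is the supporting hyperplane, with normal $n$, of the union of these balls. Equivalently, it is pushed inwards until the hyperplane bisecting the two walls touches the path. A contact before time $T$ is tangential, so reflecting the rest of the path in the bisector preserves the curvature bound. The pair $(\tilde L,\tilde b)$ describes this reflected path, which reaches the hidden wall exactly when the car reaches the visible one. Our choice of $n$ forces the angle between the reflected heading and $n$ to grow from $\beta$ to $m$. Turning away and back again costs $2g(m)-2g(\beta)$.

The construction needs only a few turning radii of room, however large the region is. The zero regret of the circular case is therefore lost in regions that are arbitrarily close to round.

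\begin{cor}
\label{cor:round}
Let $\rho\ge3v/\omega$ and $\varepsilon>0$. Every deterministic controller has regret at least $K(\pi)/\omega-\varepsilon$, where $K(\pi)\approx2.1829$, in some convex region lying between concentric balls of radii $\rho$ and $\rho+6v/\omega$.
\end{cor}
\begin{pf}
Apply Lemmas~\ref{lem:hidden} and~\ref{lem:farlower} with $d_0=\rho$ and $\alpha_0=\pi$. Take $\Omega=H\cap B$ or $\Omega=W\cap B$, according to the case. Both contain the open ball of radius $\rho$, since $\ell\ge d_0$. For the numerical value, the derivative of the expression in \eqref{eq:K} at $a=\pi$ is $1+y-4y^2$, where $y=\sin(\beta/2)$. The maximum is thus at $y=(1+\sqrt{17})/8$.
\hspace*{\fill}\qed
\end{pf}

Convexity guarantees that a whole half-space of exits lies behind each boundary point. Without it, an exit can be missed altogether, at the price of a full circle.

\begin{thm}
\label{thm:nonconvex}
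For $N\ge2$, the minimax regret \eqref{eq:problem} over all regions is $2\pi/\omega$. The lower bound already holds for a ball with two round holes.
\end{thm}
\begin{pf}
For the upper bound, let $p$ be an initially nearest boundary point. In a plane through $x_0$ and $p$ parallel to $e_0$, the point $p$ is interior to at most one of the two turning circles. Follow a circle to which it is not interior, up to a point $q$ at which the heading points at $p$ or $q=p$. Then move straight to $p$. If the arc has length $2\pi-\psi$, then $\|q-x_0\|\le\psi$. Hence
\[
T\le(2\pi-\psi)+(\psi+d_0)\le T^*+2\pi .
\]

For the lower bound, let $x_0=0$ and $0<\varepsilon<1$. From the open ball of radius $20$ about the origin, remove the closed ball of radius $\varepsilon/20$ about $-\varepsilon e_0/10$. Run the controller in this region. Choose a unit vector $w\perp e_0$, reversing its sign if necessary, such that $w\cdot e(t)$ is not identically $\sin t$ on $[0,\varepsilon/10]$. Every path satisfies $w\cdot e(t)\le\sin t$ for $t\le\varepsilon$. Hence there is $\zeta>0$ such that every path agreeing with this run on $[0,\varepsilon/10]$ satisfies
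\[
w\cdot x(t)\le1-\cos\varepsilon-\zeta\qquad(0\le t\le\varepsilon).
\]
For $s<\varepsilon$ close to $\varepsilon$, the point $z=e_0\sin s+w(1-\cos s)$ satisfies
\[
w\cdot z>1-\cos\varepsilon-\zeta,\qquad0.8\varepsilon<\|z\|<2\sin(\varepsilon/2).
\]
Remove a closed ball about $z$ so small that all its points satisfy these inequalities. A full-rate turn reaches $z$, so now $T^*\le\varepsilon$.

Until time $\varepsilon/10$, the first hole is within $\varepsilon/5$ of the car and the second is farther than $0.7\varepsilon$. The run is therefore unchanged until then, and the car misses the second hole on $[0,\varepsilon]$. It also misses the first hole on this interval, since $e_0\cdot x\ge0$ there. For $\varepsilon\le t\le2\pi-\varepsilon$, we use the classical chord estimate
\[
\|x(t)\|\ge e(t/2)\cdot x(t)\ge\int_0^t\cos(t'-t/2)\,dt'=2\sin(t/2).
\]
It gives $\|x(t)\|\ge2\sin(\varepsilon/2)$, which excludes both holes. The outer sphere is too far away to be reached. The regret is thus at least $2\pi-2\varepsilon$.
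\hspace*{\fill}\qed
\end{pf}

\section{Illustrative Examples}
\label{sec:examples}

The worst case of the nearest-point law can be written in closed form. Let $v=\omega=1$, and consider the planar region
\[
z_2>0,\qquad z_1\sin\beta+z_2\cos\beta<\Delta(\pi,\beta).
\]
Start the car at the origin with heading $(0,1)$, and break the initial tie by turning left. We regard this as the limit of instances in which the first wall is moved outwards by $\varepsilon$ and the second by $2\varepsilon$.

The car follows the semicircle $(\cos t-1,\sin t)$ and escapes at $T=\pi$. It grazes the bisector of the walls at $t=(\pi-\beta)/2$, so the second wall never appears in its readings. The table compares this path with the optimal one, which leaves through the second wall.

\begin{center}
\begin{tabular}{lccc}
\hline
Opening $\beta$&$\Delta(\pi,\beta)$&$T^*$&Regret\\
\hline
$0$ (strip)&$2.0000$&$2.0000$&$1.1416$\\
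$\pi/3$&$0.8660$&$1.0472$&$2.0944$\\
$\beta_*\approx1.4785$&$0.4822$&$0.9392$&$2.2024$\\
$\pi/2$&$0.4142$&$0.9449$&$2.1966$\\
\hline
\end{tabular}
\end{center}

The corner of an ordinary rectangle thus already produces more than $99.7\%$ of the largest regret possible in any convex region.

\section{Conclusions and Future Work}
\label{sec:conclusion}

Solutions of the feedback law that is time-optimal in a disc lose at most $\kappa/\omega$ in any convex region, and no deterministic controller with nearest-point sensing has a better guarantee. Our lower bounds place the wall after observing the controller's path, so they do not apply to randomized controllers, whose minimax regret remains open. It would also be of interest to find the minimax regret for each prescribed initial range below three turning radii, and the best achievable ratio $T/T^*$.

\end{document}
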